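# A Square-root Law for Inexact Zeroth-order Sampling of Log-concave Posteriors with Small Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a posterior proportional to $e^{-f}\gamma$, where $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. The function $f$ is convex, possibly non-smooth, and grows at most quadratically, with a constant polynomial in $d$. It is available only through a fixed function $F$ with $|F-f|\le\alpha\le1$. Let $H\ge1$ be a known bound on the information gain, the relative entropy of the posterior with respect to $\gamma$. We give a sampler with total variation error $2\alpha+\epsilon$ that uses $\sqrt d\cdot\mathrm{poly}(H,\log(d/\epsilon))$ evaluations in expectation. The exponent $1/2$ is optimal: for every $\eta>0$ there is $\kappa>0$ such that $d^{1/2-\eta}$ evaluations are necessary when $H=d^\eta$, $\alpha=d^{-\kappa}$ and $d$ is large. This lower bound uses deterministic errors and does not cover exact evaluations. The upper bound extends to unbiased noise of variance $\sigma^2$, at the cost of a factor $1+\sigma^2/\epsilon^2$. If $\nabla f$ is $s$-sparse, with a support that may vary from point to point, $\sqrt d$ can be replaced by $s$.

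## 1 Introduction

Given a negative log-likelihood $f:\mathbb R^d\to\mathbb R$ and the prior $\gamma=N(0,I_d)$, we want to sample from
$$\pi_f(dx)\propto e^{-f(x)}\gamma(dx)$$
using only approximate values of $f$.

Roy, Shen, Balasubramanian and Ghadimi [1] analyzed Langevin algorithms driven by function values. Their bounds are superlinear in $d$ unless the potential depends on a few fixed coordinates. They asked for lower bounds, and for a treatment of sparsity patterns that vary with the point. Behind both requests is one question: *when can black-box inference cost less than a single finite-difference gradient, and how much less?*

We answer it for convex $f$, in terms of the information gain $H$. A linear $f$ already requires $\Omega(\min(H,d))$ evaluations (Remark 2), so the regime of interest is $H\ll d$. Earlier work offers three kinds of guarantees.

- **Smooth potentials.** At bounded condition number, $\tilde O(d)$ evaluations suffice, whether exact [2] or with sub-Gaussian noise of constant size [3]. The sampler of [4] uses $d^{o(1)}$ gradients, but a finite-difference gradient costs $d$ evaluations.
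- **General convex potentials.** The known bounds are at least quadratic in $d$, even from a warm start [5, 6]. They are larger for approximately convex potentials [7].
- **Dimension-free bounds.** Importance sampling needs about $e^H$ evaluations [8]. Other dimension-free results depend on Lipschitz constants of $f$ [9, 10, 11], which may be huge when $H$ is small.

To our knowledge, no published bound is sublinear in $d$ for general convex $f$ once $H\gg\log d$. The lower bounds of [12] concern gradient oracles and the condition number. Those of [13] allow evaluation errors but concern optimization.

### 1.1 Preliminaries

**Assumption 1.1.** The function $f$ is convex, and the algorithm knows $H,\Lambda\ge1$ such that
$$\mathrm{KL}(\pi_f\|\gamma)\le H,\qquad |f(x)-f(0)|\le\Lambda(1+|x|^2)\quad\text{for all }x.$$

**Assumption 1.2.** A query at $x$ returns $F(x)$, where $F$ is a fixed measurable function with $\sup|F-f|\le\alpha\le1$.

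The second assumption describes, for example, a likelihood computed by a numerical solver to tolerance $\alpha$. It implies $\mathrm{TV}(\pi_F,\pi_f)\le2\alpha$.

We use the annealed hit-and-run method of [14], as extended to approximately convex functions in [7], and only in low dimension.

**Theorem 1.3** ([7, 14]). *Let $\varphi$ be a function on a given ball in $\mathbb R^n$ that is within $1$ of a convex function, with $|\varphi|\le B$ and $B\ge2$. One can sample from the density proportional to $e^{-\varphi}$ on that ball, to total variation error $\delta$, with $\mathrm{poly}(n,\log(B/\delta))$ evaluations of $\varphi$.*

### 1.2 The Zeroth-order Methodology

We do not estimate gradients. A prior sample can be written as
$$X=\sqrt{1-t}\,Y+\sqrt t\,Ga,\tag{1}$$
where $Y\sim\gamma$, $G$ is a $d\times n$ standard Gaussian matrix, and $a$ is uniform on the unit sphere $\mathbb S\subset\mathbb R^n$. Under the posterior, we alternate between drawing $(Y,G)$ given $X$ and drawing $a$ given $(Y,G)$.

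For $n$ of order $H^2$, up to logarithms, this chain mixes about as fast as the proximal sampler [15, 16]. It is related to elliptical slice sampling [17] and to random-slice methods [18].

The difficulty is that $\mathbb S$ is not convex. We sample in the ball and move to the sphere by rejection. This is efficient when $1/t$ exceeds $H$ plus the *shrinkage index*
$$r(f)=\sup_{0<\beta\le1}\big(d-\mathbf E_{\pi_{\beta f}}|X|^2\big).$$

### 1.3 Our Contributions

All results are under Assumption 1.1. Here $\mathrm{poly}$ denotes a polynomial in $H$ and $\log(d\Lambda/\epsilon)$.

1. Under Assumption 1.2, $\sqrt d\cdot\mathrm{poly}$ evaluations give error $2\alpha+\epsilon$ (Section 2).
2. When $H$ and $1/\alpha$ are small powers of $d$, no algorithm improves the exponent $1/2$ (Section 3).
3. The upper bound extends to one-point stochastic oracles, with a factor $1+\sigma^2/\epsilon^2$ (Section 4).
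4. For pointwise $s$-sparse gradients, $s\cdot\mathrm{poly}$ evaluations suffice, without variable selection (Section 5).

The proofs are in the appendix.

## 2 Oracle Complexity Results under Log-concavity

Let $r\in[0,d]$ be a known upper bound on $r(f)$. For a large absolute constant $C_0$, set
$$\delta=\Big(\frac{\epsilon}{2d\Lambda H}\Big)^{C_0},\qquad D=H+2+\log\frac1\delta,\qquad n=\lceil C_0D^2\rceil,\qquad t=\frac1{r+H+1}.$$
One step from $x$ at inverse temperature $\beta$ is as follows.

1. Draw independently $\xi\sim\gamma$, a uniform $v\in\mathbb S$, and a $d\times n$ standard Gaussian matrix $G'$. Put
$$Y=\sqrt{1-t}\,x+\sqrt t\,\xi,\qquad G=(\sqrt t\,x-\sqrt{1-t}\,\xi)v^\top+G'(I-vv^\top),$$
and $\varphi(w)=\beta F(\sqrt{1-t}\,Y+\sqrt t\,Gw)-\beta F(0)$.
2. Use Theorem 1.3 to draw $a_0$ from $e^{-\varphi}$ on the ball of radius $1/2$.
3. Use Theorem 1.3 to draw $w$ from $e^{-\varphi}$ on the unit ball $\mathbb B$. Write $w=a_0+\lambda(a-a_0)$ with $a\in\mathbb S$ and $\lambda\in[0,1]$. Accept $a$ with probability
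$$\mathbf 1\{\lambda\ge1-1/n\}\,\min\Big\{1,\frac{e^{\varphi(w)-\varphi(a)-4}}{2\langle a-a_0,a\rangle}\Big\}.$$
Repeat until acceptance, then move to $\sqrt{1-t}\,Y+\sqrt t\,Ga$.

The algorithm starts from $x\sim\gamma$ and $\beta=\beta_0:=\delta^2/(4\Lambda^2d)$. Each stage replaces $\beta$ by $\min\{1,(1+\frac1{2D})\beta\}$ and takes $\lceil240t^{-1}\log(1/\delta)\rceil$ steps. The stage with $\beta=1$ is the last. The algorithm aborts, with output $0$, if $|Y|^2+\|G\|_F^2>d(n+1)e^{2D}$ or if a step needs more than $\delta^{-1/4}$ trials.

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold, and let $0<\epsilon<1/2$. The output is within $\epsilon$ of $\pi_F$ in total variation, and hence within $\epsilon+2\alpha$ of $\pi_f$. The expected number of evaluations is at most*
$$C(1+r)\big(H+\log(d\Lambda/\epsilon)\big)^C$$
*for an absolute constant $C$. One may always take $r=\min\{d,2\sqrt{Hd}\}$.*

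**Remark 1.** The exponent $C$ is not optimized. For polynomially bounded $\Lambda/\epsilon$, the cost is sublinear in $d$ whenever $H\le d^{c}$, for an absolute constant $c>0$. The theorem includes exact evaluations.

## 3 A Matching Lower Bound for Inexact Evaluations

**Theorem 3.1.** *Fix an integer $q\ge20$ and let $d$ be sufficiently large. Suppose a randomized adaptive algorithm samples within total variation distance $0.9$ of $\pi_f$ for every pair $(f,F)$ satisfying Assumptions 1.1 and 1.2 with*
$$H=d^{1/q},\qquad\Lambda=d^5,\qquad\alpha=d^{-1/(5q^2)}.$$
*Then its expected number of evaluations exceeds $d^{1/2-6/q}$ on some such pair.*

Let $\mathsf Q(d,H,\alpha)$ be the minimax expected number of evaluations for total variation error $1/4$, with $\Lambda=d^5$. The two theorems give the following.

**Corollary 3.2.** *For every fixed $\alpha\in(0,1/10]$,*
$$\lim_{\eta\downarrow0}\liminf_{d\to\infty}\frac{\log\mathsf Q(d,d^\eta,\alpha)}{\log d}=\lim_{\eta\downarrow0}\limsup_{d\to\infty}\frac{\log\mathsf Q(d,d^\eta,\alpha)}{\log d}=\frac12.$$

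The hard potential imposes random constraints at many length scales. A coarse constraint is visible only where all finer ones hold, so the costs of successive scales multiply. To prevent finite differencing, the error $F-f$ must resist averaging at every scale, although it is bounded and fixed in advance. Constructing such an error is the main step (Lemma C.2).

Several ingredients have earlier sources. Hiding one term of a maximum behind another goes back to [19]. The constraints resemble Nazarov's polytopes [20] and are built from Smith's Poisson process [21]. We also use a ghost sample as in [22], and random partitions of unity in the spirit of [23].

**Remark 2.** Dependence on $H$ is also necessary. Take $f=\langle v,\cdot\rangle$, with $v$ uniform on the sphere of radius $\sqrt{2H}$, where $H\le d$ is large. With probability at least $0.9$, a sample satisfies $-\langle v,X\rangle\ge H$ and $|X|\le4\sqrt d$. By rotation invariance, the projection of $v$ on the span of $N$ adaptive queries and the output has mean square at most $2H(N+1)/d$. Hence $N=\Omega(H)$.

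## 4 One-Point Setting

**Theorem 4.1.** *Let Assumption 1.1 hold, and let $r$ and $\epsilon$ be as in Theorem 2.1. Suppose each query returns an independent unbiased estimate of $f(x)$ with variance at most a known $\sigma^2$. One can sample within $\epsilon$ of $\pi_f$ using an expected number of queries at most*
$$C(1+\sigma^2/\epsilon^2)(1+r)\big(H+\log(d\Lambda/\epsilon)\big)^C.$$

The noise need not be additive. We do not claim that this bound is optimal.

## 5 Non-homogeneous Sparsity in High-dimensional Black-box Sampling

**Assumption 5.1.** For a known $s\ge1$ and almost every $x$, the vector $\nabla f(x)$ has at most $s$ nonzero coordinates.

A maximum of finitely many convex functions, each depending on its own $s$ variables, is an example. All $d$ variables may then be relevant, so there is no support to select.

**Theorem 5.2.** *Under Assumptions 1.1 and 5.1,*
$$r(f)\le16s(H+1)\log(ed)+4.$$
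*Hence Theorems 2.1 and 4.1 hold with $s$ in place of $1+r$, after enlarging $C$.*

**Remark 3.** The variable selection theorem of [1] needs a fixed support, smoothness and a minimum signal strength. Theorem 5.2 replaces these by a Gaussian prior and a bound on $H$. Its proof adapts the random-order argument of the satisfiability coding lemma [24].

## 6 Discussion

For log-concave likelihoods with small information gain, evaluated to a fixed tolerance, the dimension exponent of posterior sampling is $1/2$. Our lower bound needs deterministic errors. We have not determined the exponent for exact evaluations or for independent noise, and it may be smaller there. The optimal dependence on $H$ and on $s$ is also left open.

---

# Supplementary Material

## A Notations

We write $\mathrm{pack}(Q,R)$ for the largest size of a subset of $Q$ whose pairwise distances exceed $R$. That many balls of radius $R$ cover $Q$. Mutual information is denoted by $\mathrm I$. We use the entropy inequality in the form
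$$\mathbf E_{P'}e^{\lambda X}\le2\quad\Longrightarrow\quad\lambda\,\mathbf E_PX\le\mathrm{KL}(P\|P')+1.\tag{2}$$

## B Proofs for Section 2

**Lemma B.1.** *Let $Z(s,\theta)=\mathbf E_{\xi\sim\gamma}e^{-\theta f(s\xi)}$, $H_0=\mathrm{KL}(\pi_f\|\gamma)$ and $r_0=d-\mathbf E_{\pi_f}|X|^2$. Then $r_0\le2\sqrt{H_0d}$, and for $s,\theta>0$,*
$$\theta^{-1}\log Z(s,\theta)\le\log Z(1,1)+r_0(1-s)+H_0(\theta s^2-2s+1).$$

*Proof.* Suppose $\mathbf E|X|^2=vd$ with $v<1$. Gaussians maximize entropy at a given second moment, so $H_0\ge\frac d2(v-1-\log v)\ge\frac d4(1-v)^2$. This proves the first claim.

Put $\tau=\theta s^2$. The Boué–Dupuis formula (see [25]) gives
$$-\theta^{-1}\log Z(s,\theta)=\inf_u\mathbf E\Big[f\Big(sB_1+\int_0^1u\Big)+\frac1{2\tau}\int_0^1|u|^2\Big],$$
where $B$ is Brownian motion and $u$ ranges over adapted drifts. The expectation is jointly convex in $(s,\tau,u)$, so the left side is convex in $(s,\tau)$; compare [26]. If $f$ is unbounded below, apply this to $\max(f,-k)$ and let $k\to\infty$.

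Direct differentiation shows that the gradient in $(s,\tau)$ at $(1,1)$ is $(r_0+2H_0,-H_0)$. The second claim is the supporting-plane inequality at that point. ∎

The divergence $\mathrm{KL}(\pi_{\beta f}\|\gamma)$ increases with $\beta$, since its derivative is $\beta\,\mathrm{Var}_{\pi_{\beta f}}f$. In particular $r(f)\le2\sqrt{Hd}$.

Fix $\beta\in(0,1]$, and put $\pi=\pi_{\beta F}$, $p=d\pi/d\gamma$ and $Z_F(s)=\mathbf Ee^{-\beta F(s\xi)}$. Apply Lemma B.1 to $\beta f$, first at $(s,\theta)=(1,2)$ and then at $\theta=1$. Since $\alpha\le1$,
$$\int p^2d\gamma\le e^{2H+4}=\delta^2e^{2D},\qquad Z_F(s)\le e^3Z_F(1)\quad(1-t\le s\le1).\tag{3}$$

Let $\mu_0$ be the product law of $(Y,G,a)$ in (1), and let $\mu=p(X)\mu_0$. By Cauchy–Schwarz,
$$\mu(E)\le\delta e^D\mu_0(E)^{1/2}\quad\text{for every event }E.\tag{4}$$
Step 1 of the algorithm draws $(Y,G)$ from its $\mu$-conditional law given $X=x$. Let $P$ be the kernel that then redraws $a$ exactly from its conditional law. As a product of conditional expectations, it is self-adjoint on $L^2(\pi)$ and satisfies $0\preceq P\preceq I$.

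**Lemma B.2.** *For $\psi:\mathbb R^d\to[0,1]$, $\mathrm{Var}_\pi(P^k\psi)\le e^{-kt/240}+30\delta/t$.*

*Proof.* Write $\langle u\rangle_G$ for the average of $u(Ga)$ over $a\in\mathbb S$.

*Random sections.* Suppose $u\ge0$, $\int u\,d\gamma=1$ and $\int u^2d\gamma\le e^{4D}$. For Gaussian $G$, the vectors $Ga$ and $Ga'$ have correlation $\varrho=\langle a,a'\rangle$. Gaussian hypercontractivity and Jensen's inequality give
$$\mathbf E\,u(Ga)u(Ga')\le\|u\|_{1+|\varrho|}^2\le e^{8D|\varrho|}.$$
For independent uniform $a,a'$, the variable $\varrho$ is sub-Gaussian at scale $n^{-1/2}$. Hence $\mathrm{Var}\langle u\rangle_G\le0.01$ for large $C_0$, and
$$\Pr\big(|\langle u\rangle_G-1|>1/2\big)\le0.04.\tag{5}$$

*Conditioning on $Y$.* Under $\mu$, given $Y=y$, the vector $Ga$ has $\gamma$-density
$$p_y(z)=p(\sqrt{1-t}\,y+\sqrt t\,z)/\bar p(y),$$
where $\bar p$ is the $\gamma$-density of $Y$. We have $\int p_y^2d\gamma=\mathbf E_\mu[p(X)\mid Y=y]/\bar p(y)$ and $\mu(\bar p(Y)<\delta)\le\delta$. By (3) and Markov's inequality, $\int p_Y^2d\gamma\le e^{2D}$ with probability at least $1-2\delta$.

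Fix such a $y$ and regard $\psi$ as a function of $z$. Let $\psi_0$ be its median under $p_y\gamma$, and put $v_\pm=\int(\psi-\psi_0)_\pm^2p_y\,d\gamma$. Given $Y=y$, the matrix $G$ has density $\langle p_y\rangle_G$ relative to the Gaussian law. Therefore
$$\mathbf E_\mu[\mathrm{Var}(\psi\mid Y,G)\mid Y=y]\ge\mathbf E_{G\text{ Gaussian}}\frac{\langle(\psi-\psi_0)_+^2p_y\rangle_G\,\langle\mathbf 1_{\psi\le\psi_0}p_y\rangle_G}{\langle p_y\rangle_G}.$$
If $v_+\ge\delta$, then (5) applies to all three functions after normalization, and the right side is at least $0.88\,v_+/12\ge v_+/16$. The same holds for $v_-$. Since $\max v_\pm\ge\frac12\mathrm{Var}(\psi\mid Y=y)$, averaging over $y$ gives
$$\langle\psi,(I-P)\psi\rangle=\mathbf E\,\mathrm{Var}(\psi\mid Y,G)\ge\tfrac1{32}\mathbf E\,\mathrm{Var}(\psi\mid Y)-\delta/8.$$

*Comparison with the proximal sampler.* For a target with Poincaré constant at most $1$, the proximal sampler with step $\eta$ contracts $\chi^2$-divergence by $(1+\eta)^{-2}$ [16]. Taking $\eta=t/(1-t)$ gives $\mathbf E\,\mathrm{Var}(\psi\mid Y)\ge t\,\mathrm{Var}\,\psi$ for the strongly log-concave target $\pi_{\beta f}$. Both sides are infima of weighted squares, so passing to $\pi_{\beta F}$ loses at most a factor $e^2$. As $P^2\preceq P$,
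$$\mathrm{Var}(P\psi)\le(1-t/240)\mathrm{Var}\,\psi+\delta/8.$$
Iterating proves the lemma. ∎

Let $\varphi_0$ be the convex function obtained from $\varphi$ by replacing $F$ with $f$ in its first term. Put
$$u_*=\min_{|w|\le1/2}\varphi_0(w),\qquad\omega=\mu(\varphi_0(a)<u_*\mid Y,G),\qquad V=\frac{n\int_{\mathbb B}e^{-\varphi}}{\int_{\mathbb S}e^{-\varphi}}.$$

**Lemma B.3.** *We have $\mathbf E_\mu\omega\le\delta$ and $\mathbf E_\mu V\le e^3$. If the draws in steps 2 and 3 are exact, then $\varphi_0(a_0)\le u_*+2n$ with probability at least $1-\delta$. Given this, each trial succeeds with probability at least $c(1-\omega)/V$, for an absolute $c>0$. The accepted point is within $\omega$ in total variation of the conditional law of $a$.*

*Proof.* The convex set $\{\varphi_0<u_*\}$ misses the ball of radius $1/2$. It therefore covers at most a fraction $e^{-n/8}$ of $\mathbb S$, and (4) bounds $\mathbf E_\mu\omega$. Polar coordinates and (3) give
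$$\mathbf E_\mu V=n\int_0^1z^{n-1}\frac{Z_F(\sqrt{1-t+tz^2})}{Z_F(1)}\,dz\le e^3.$$

On the ball of radius $1/2$, a homothety about the minimizer gives $\int e^{-(\varphi_0-u_*)/2}\le2^n\int e^{-(\varphi_0-u_*)}$. So the condition on $a_0$ fails with probability at most $e^2(2/e)^n\le\delta$.

Suppose it holds. If $\varphi_0(a)\ge u_*$ and $\lambda\ge1-1/n$, convexity gives $\varphi(w)-\varphi(a)\le4$. Also $\langle a-a_0,a\rangle\ge1/2$, so the minimum in step 3 equals its second entry. We have $dw=\lambda^{n-1}\langle a-a_0,a\rangle\,d\lambda\,da$. The accepted point thus has sub-probability density
$$\frac{1-(1-1/n)^n}{2e^4n\int_{\mathbb B}e^{-\varphi}}\;e^{-\varphi(a)}$$
on $\mathbb S\cap\{\varphi_0\ge u_*\}$, and at most this density elsewhere on $\mathbb S$. The remaining claims follow. ∎

**Proof of Theorem 2.1.** Let $T\ge1/t$ be the total number of steps. Then $T\le(r+H+1)\,\mathrm{poly}(D)$. For large $C_0$, $T$ is also at most a small constant times $\epsilon\delta^{-1/20}$.

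*Initialization.* Normalize $f(0)=0$. A subgradient at $0$ has norm at most $2\Lambda$. By Jensen's inequality,
$$\mathrm{KL}(\gamma\|\pi_{\beta_0f})\le\beta_0\big(\mathbf E_\gamma f+\log\mathbf E_\gamma e^{-f}\big)\le4\beta_0\Lambda^2d=\delta^2.$$
So $\mathrm{TV}(\gamma,\pi_{\beta_0F})=O(\delta)$.

*Warm starts.* Let $p$ and $p'$ be the densities at $\beta$ and $(1+\eta)\beta$, with $\eta\le1/(2D)$. On $\{p\ge\delta\}$, (3) gives
$$p/p'=p^{-\eta}\int p^{1+\eta}d\gamma\le e.$$
The complementary set has $\pi_{\beta F}$-measure at most $\delta$.

*Coupling.* Couple the algorithm with an ideal process that begins each stage with an exact sample from the preceding target. The ideal process is killed if $p<\delta$ there, and otherwise moves by $P$. While the two processes agree, the sub-probability law of $(Y,G)$ is at most $e$ times its law under $\mu$.

By Lemma B.3 and Theorem 1.3, each step causes a disagreement other than an abort with probability $O(\delta^{3/4})$. By Lemma B.2, each stage ends within $O(\sqrt{\delta/t})$ of its target. Such disagreements therefore have total probability $O(T^{3/2}\delta^{1/2})$. By (4), Lemma B.3 and Markov's inequality, an abort before any disagreement has probability $O(T\delta^{1/4})$. The total error is at most $\epsilon$.

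*Cost.* Before a disagreement, each step takes $O(1)$ trials in expectation. After one, at most $T\delta^{-1/4}$ trials are made. These contribute $O(T^{5/2}\delta^{1/4})=O(1)$ to the expectation. The norm check ensures that every call to Theorem 1.3 costs $\mathrm{poly}(D)$ evaluations. ∎

## C Proofs for Section 3

Notation is local to this section. Set
$$L=q^2,\qquad\rho=d^{1/(4q^2+4q+8)},\qquad h=\rho^{2q},\qquad R_j=\rho^{j-L-1},\qquad m=\lceil\log^2d\rceil.$$
Thus $\rho^{2L+2q+4}=\sqrt d$. Choose integers $J$ and $p$, depending only on $q$, with $\rho^{2J}\ge d$ and $d^{10L/p}\le\rho$.

Constants may depend on $q$. We write $A\lesssim B$ for $A\le(\log d)^{O(1)}B$. An event is *overwhelming* if it fails with probability $d^{-\omega(1)}$. Algorithms make at most $N\le d$ distinct queries in the grid $\Gamma=e^{-d}\mathbb Z^d$. A *white noise* is a family of independent $N(0,1)$ variables indexed by $\Gamma$.

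### C.1 Random partitions and Gaussian fields

Let $(\theta_z)_{z\in\mathbb Z}$ be the trapezoidal partition of unity on $\mathbb R$ with $\theta_z$ supported on $(z-1/m,z+1)$ and slopes at most $m$. Draw independent $\xi_v\sim\gamma$ and $U_v$ uniform on $[0,1]$. The *random partition at scale $R$* has cells $z\in\mathbb Z^m$, with weights
$$\chi_z(a)=\prod_{v=1}^m\theta_{z_v}\big(\langle\xi_v,a\rangle/R+U_v\big).$$
A cell *contains* $a$ if its weight at $a$ is positive. The weights sum to one, and three properties hold.

- **(P1)** The variable $\sum_z|\chi_z(a)-\chi_z(a')|$ has $L^2$ norm at most $2m^2|a-a'|/R$.
- **(P2)** Points $a,a'$ share a cell with probability at most $(R/|a-a'|)^m$.
- **(P3)** A set of at most $d$ points in a ball of radius $R/m^2$ meets at most $e^2$ cells in expectation.

For (P1), change one factor at a time. For (P2), sharing a cell requires $|\langle\xi_v,a-a'\rangle|\le(1+1/m)R$ for every $v$. For (P3), each scaled projection of the set has expected width at most $2\sqrt{2\log d}/m^2\le1/m$. It meets at most $1+2/m$ supports on average, and the $m$ coordinates are independent.

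For each $1\le l\le L$, take independent partitions at the scales $R_{l,i}=(4m^2)^iR_l$, $0\le i\le J$. An *$i$-cell* is a tuple of cells from partitions $i,\dots,J$, with the product weight. Deleting its first entry gives its parent. Define
$$K_{l,i}(a,a')=\mathbf E\sum_{i\text{-cells }C}\chi_C(a)\chi_C(a').$$
This is a covariance kernel bounded by $1$. By (P2), it is at most $4^{-m}$ when $|a-a'|>4R_{l,i}$. By (P1), its Gaussian field has increments of standard deviation $\lesssim|a-a'|/R_l$.

For a function $u$ on a finite set $Q$, let $\|u\|_{l,i}$ be its reproducing-kernel norm for $K_{l,i}$ restricted to $Q$. If $u=\mathbf E\sum_Cy_C\chi_C$, then $\|u\|_{l,i}^2\le\mathbf E\sum_Cy_C^2$.

Call $g:Q\to\mathbb R$ *$(A,l)$-regular* if $|g|\le A$ and $g$ is $A/R_{l+1}$-Lipschitz. For $l=0$ we require only $|g|\le A$.

**Lemma C.1.** *Let $|Q|\le d$, let $g$ be $(A,l)$-regular with $l\ge1$, and let $Q_0,\dots,Q_J\subset Q$ with $Q_J=\emptyset$. Put*
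$$n_0=\mathrm{pack}(Q,R_{l-1}),\qquad n_{i+1}=\mathrm{pack}(Q_i,4R_{l,i}).$$
*Then $g=\sum_{i=0}^Ju_i+g'$ on $Q$, where $u_i$ vanishes on $Q_i$, $|u_i|\le A$ and $\|u_i\|_{l,i}^2\lesssim A^2n_i$. The remainder $g'$ is $(A',l-1)$-regular with $A'\lesssim A/\rho$.*

*Proof.* Mark every $0$-cell meeting $Q$. For $i\ge1$, mark every $i$-cell meeting $Q_{i-1}$. By (P3), the expected number of marked $i$-cells is $O(n_i)$.

Select the marked cells that have no marked ancestor. In each selected cell $C$, choose a point $a_C\in Q$. Set
$$u_i(a)=\mathbf E\sum_{\text{selected }i\text{-cells }C}g(a_C)\chi_C(a).$$
The bounds on $|u_i|$ and its norm follow. An $i$-cell meeting $Q_i$ has a marked parent, so $u_i$ vanishes on $Q_i$.

Every $0$-cell meeting $Q$ lies under exactly one selected cell. The selected weights therefore sum to one on $Q$, and
$$g'(a)=\mathbf E\sum_{\text{selected }C}\big(g(a)-g(a_C)\big)\chi_C(a).$$
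Let $\Delta_a$ be the largest distance from $a$ to a point of $Q$ sharing a $J$-cell with it. By (P2) and a union bound, $\|\Delta_a\|_{L^2}\lesssim R_l$. Hence $|g'|\lesssim AR_l/R_{l+1}=A/\rho$. This also gives the required Lipschitz bound for pairs farther apart than $R_l$.

For $|a-a'|\le R_l$, write $u=\sum u_i$. Then
$$|u(a)-u(a')|=\Big|\mathbf E\sum_{\text{selected }C}\big(g(a_C)-g(a)\big)\big(\chi_C(a)-\chi_C(a')\big)\Big|,$$
which is at most
$$\frac A{R_{l+1}}\,\mathbf E\Big[(\Delta_a+\Delta_{a'}+R_l)\sum_{0\text{-cells }C}|\chi_C(a)-\chi_C(a')|\Big].$$
By Cauchy–Schwarz and (P1), this is $\lesssim A|a-a'|/R_{l+1}=(A/\rho)|a-a'|/R_l$. ∎

### C.2 A bounded error that resists averaging

Let $\nu_0$ be a white noise. Recursively define the law of
$$\nu_j=\zeta+\sum_{l=1}^j\sum_{i=0}^J\mathrm{clip}_{\tau_l}\big(\rho^{-i}\eta_{l,i}+\nu_{l-1}^{(l,i)}\big).\tag{6}$$
Here $\zeta$ is a white noise, $\eta_{l,i}$ is a centered Gaussian field with covariance $2K_{l,i}$, and $\nu_{l-1}^{(l,i)}$ is a copy of $\nu_{l-1}$. All are independent. The map $\mathrm{clip}_\tau$ projects onto $[-\tau,\tau]$, and $\tau_l=(10(J+1))^l\log d$.

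**Lemma C.2.** *Consider an algorithm querying $\nu_j$, with auxiliary randomness independent of $\nu_j$. Before the answer at $a$, it computes a number $g(a)$. Let $P_0$ and $P_g$ be the joint laws of its randomness and transcript when the answers are $\nu_j(a)$ and $\nu_j(a)+g(a)$, respectively.*

*Let $Q$ be the query set. Under $P_0$, put $m_l=\mathbf E\,\mathrm{pack}(Q,R_l)$ and*
$$E_j=N\rho^{-2j}+\sum_{l=1}^j\rho^{6-2(j-l)}(m_{l-1}+1).$$
*Suppose that, under $P_0$, the function $g$ is $(A,j)$-regular on $Q$ with overwhelming probability, where $A\le1$, and that $\mathbf E(\sum_Qg^2)^2\le d^{O(1)}$. Then*
$$\mathrm{KL}(P_0\|P_g)\lesssim A^2E_j+1.$$

*Proof.* We use induction on $j$. For $j=0$, the divergence is $\frac12\mathbf E\sum_Qg^2$, and the claim follows. Let $j\ge1$.

*Step 1: locating the points where clipping may occur.* Write each $\eta_{l,i}$ in (6) as $\eta^\circ_{l,i}+\eta^\bullet_{l,i}$, with independent summands of covariance $K_{l,i}$. Define
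$$Q_{l,i}=\{a\in Q:|\eta^\circ_{l,i}(a)|>\rho^i\log d\}.$$
Let $n_{l,0},\dots,n_{l,J+1}$ be the corresponding packing numbers from Lemma C.1.

Let $\mathcal G$ be the event that every white noise, and every difference $\eta^\circ_{l,i}-\eta^\bullet_{l,i}$, is at most $\log d$ in absolute value on $Q$. White noise is fresh at each query, and the differences are independent of the transcript. So $\mathcal G$ is overwhelming.

On $\mathcal G$, we have $|\rho^{-i}\eta_{l,i}|\le3\log d$ on $Q\setminus Q_{l,i}$. By the choice of $\tau_l$, the argument of the $(l,i)$-th clip has absolute value at most $\tau_l-1$ there.

*Step 2: decomposing $g$.* If $g$ is regular, apply Lemma C.1 for $l=j,\dots,1$ in turn. Stop early if some $Q_{l,J}$ is nonempty, in which case $N\le\rho^{2(J+1)}n_{l,J+1}$. We obtain $g=\sum u_{l,i}+e$ on $Q$, where $|u_{l,i}|\le1$ and $u_{l,i}$ vanishes on $Q_{l,i}$. Moreover,
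$$\mathcal C:=\sum_{l,i}\rho^{2i}\|u_{l,i}\|_{l,i}^2+\sum_Qe^2\lesssim A^2\Big(N\rho^{-2j}+\sum_{l=1}^j\rho^{-2(j-l)}\sum_{i=0}^{J+1}\rho^{2i}n_{l,i}\Big).\tag{7}$$
If $g$ is not regular, take $u_{l,i}=0$ and $e=g$. This case contributes $o(1)$ to $\mathbf E\,\mathcal C$, by Cauchy–Schwarz.

*Step 3: changing the measure.* Condition on the auxiliary randomness, all inner copies $\nu_{l-1}^{(l,i)}$, and all $\eta^\circ_{l,i}$. By convexity, it suffices to bound the average conditional divergence.

A transcript now determines $Q$, $g$ and the decomposition. Its density equals the density of the same answers for the *fixed* design $Q$. We may therefore use shifts that depend on the whole transcript.

Let $\Psi(\eta^\bullet)\in\mathbb R^Q$ be the sum of the clipped terms, and put $U=(\rho^iu_{l,i})_{l,i}$. Substituting $\eta^\bullet\mapsto\eta^\bullet\mp U$ in the Gaussian integral gives
$$\frac{dP_{\pm g}}{dP_0}=\mathbf E\Big[\exp\Big(\pm\langle U,\eta^\bullet\rangle-\tfrac12\|U\|^2+\langle\zeta,z_\pm\rangle-\tfrac12|z_\pm|^2\Big)\ \Big|\ \text{transcript}\Big],$$
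where $z_\pm=\pm g+\Psi(\eta^\bullet\mp U)-\Psi(\eta^\bullet)$. The terms involving $U$ use the Cameron–Martin inner product.

Apply Jensen's inequality for both signs and add. The terms $\pm\langle U,\eta^\bullet\rangle$ cancel, leaving
$$\mathrm{KL}(P_0\|P_g)+\mathrm{KL}(P_0\|P_{-g})\le\mathbf E\Big[\|U\|^2+\tfrac12|z_+|^2+\tfrac12|z_-|^2-\langle\zeta,z_++z_-\rangle\Big].$$
On $\mathcal G$, each clip is linear wherever its argument is shifted, so $z_\pm=\pm e$. In all cases, the coordinates of $z_\pm\mp e$ are $O(1)$. Averaging over the conditioning yields
$$\mathrm{KL}(P_0\|P_g)\le\mathbf E\,\mathcal C+o(1).\tag{8}$$

*Step 4: clipping occurs in few places.* Fix $l\le j$ and $1\le i\le J$. Write $\eta=\eta_{l,i}$, and let $\eta'$ be an independent copy.

Condition on everything except $\eta$, $\eta'$ and $\nu_{l-1}^{(l,i)}$. The algorithm can then be run from the transcript $\mathcal T$ of values of $\rho^{-i}\eta+\nu_{l-1}^{(l,i)}$. Since $\eta'$ is independent of $Q$, the function $\rho^{-i}\eta'$ is $(A',l-1)$-regular with overwhelming probability, for some $A'\lesssim\rho^{-i}$.

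Compare $\mathcal T$ with the transcript generated using $\eta+\eta'$ in place of $\eta$. The fields $\eta-\eta'$ and $\eta+\eta'$ are independent. On average over the conditioning, the induction hypothesis gives
$$\mathrm I(\eta-\eta';\mathcal T)\le\mathrm I(\eta;\mathcal T\mid\eta+\eta')\lesssim\rho^{-2i}E_{l-1}+1.$$

Put $\vartheta=\frac12\rho^i\log d$. Let $X$ be the largest number of queries, at pairwise distances exceeding $4R_{l,i}$, where $|\eta-\eta'|\ge\vartheta$. With overwhelming probability, $\mathcal G$ holds and $|\eta'|\le\frac12\log d$ on $Q$. In that case $X\ge n_{l,i+1}$.

On a fixed separated set of at most $N$ points, the covariance of $\eta-\eta'$ has operator norm at most $5$. If this field were independent of $\mathcal T$, a union bound over subsets and signs would give $\Pr(X\ge x)\le(2N)^xe^{-x\vartheta^2/10}$. This implies $\mathbf Ee^{\vartheta^2X/20}\le2$ under the product law. By (2),
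$$\mathbf E\,n_{l,i+1}\lesssim\rho^{-4i}E_{l-1}+\rho^{-2i}.$$

Every $\mathbf E\,n_{l,i}$ is also at most $m_{l-1}$. Using $\min(x,y)\le\sqrt{xy}$,
$$\sum_{i=0}^{J+1}\rho^{2i}\,\mathbf E\,n_{l,i}\lesssim\rho^2\big(m_{l-1}+1+\sqrt{m_{l-1}E_{l-1}}\big)\lesssim\rho^{-2}E_{l-1}+\rho^6(m_{l-1}+1)=E_l.$$
Finally $\rho^{-2(j-l)}E_l\le E_j$, so (7) and (8) complete the induction. ∎

### C.3 The hard potential

We use the variable $a=x/\sqrt d$. For $1\le k\le L$, put $b_k=(\log d)/R_k$. Let $\Pi_k$ be independent Poisson processes of *facets*
$$c(a)=U+b_k\langle W,a\rangle-b_k^2|a|^2/2,$$
where $(U,W)\in\mathbb R\times\mathbb R^d$ has intensity $he^{-U}dU\,\gamma(dW)$.

For fixed $a$, the map $(U,W)\mapsto(c(a),W-b_ka)$ preserves the intensity. So the process is invariant under isometries, and the facets with $c(a)>u$ have mass $he^{-u}$. Evaluating at the midpoint gives
$$\text{mass}\{c:\ c(a)>0,\ c(a')>0\}\le h\,e^{-b_k^2|a-a'|^2/8}.\tag{9}$$

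Define
$$S_k(a)=\sum_{c\in\Pi_k}c(a)_+^p,\qquad\Phi(S)=h\big((1+S_+/h)^{1/p}-1\big),\qquad w_k=d^{10(L+1-k)/p}\le\rho.$$
Let $f_0=\max_kw_k\Phi(S_k)$, and set
$$f(x)=\frac{\sqrt d}2|a|^2+\begin{cases}\max\{f_0(a),\,d^4(|a|-2)\},&|a|\le3,\\ d^4(|a|-2),&|a|>3.\end{cases}\tag{10}$$

**Lemma C.3.** *With probability $1-o(1)$, the following hold. The function $f$ satisfies Assumption 1.1 with $H=d^{1/q}$ and $\Lambda=d^5$. Each $S_k$ is $d^{O(1)}$-Lipschitz on $\{|a|\le4\}$. Finally,*
$$\pi_f\big(|a|\le3\text{ and }S_k(a)\le h/200\text{ for all }k\big)=1-o(1).$$

*Proof.* *Regularity.* A facet has maximum $z=U+|W|^2/2$. If it exceeds $-1$ somewhere in $\{|a|\le4\}$, then $|W|\le4b_k+\sqrt{2z+2}$. The mass of such facets with $z>d^2$ is at most
$$h\int_{d^2}^\infty e^{-z}(4b_k+\sqrt{2z+2})^d\,dz=o(1).$$
So we may assume that all these facets are at most $d^2$, and are $d^2$-Lipschitz where they exceed $-1$. A Poisson tail bound on a $d^{-3}$-net then shows that, with probability $1-o(1)$, at most $d^3$ facets are positive at each point of the ball. This gives the Lipschitz claim, the bound $0\le f_0\le d^3$ on the ball, and the growth condition.

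*Convexity.* On the ball, $(h+S_k)^{1/p}$ is the supremum of $\lambda_0h^{1/p}+\sum_c\lambda_cc(a)$. Here $\lambda$ ranges over nonnegative vectors of dual norm at most one, with at most $d^3$ nonzero entries $\lambda_c$. Hölder's inequality gives $\sum_c\lambda_c\le d^{3/p}\le\rho$.

Since $w_kh\rho\,b_k^2\le\sqrt d$, the function $f_0+\frac{\sqrt d}2|a|^2$ is convex on the ball. The second entry of the maximum in (10) dominates for $2.5\le|a|\le3$. Thus $f$ is locally convex everywhere, and hence convex.

*Information gain.* The quadratic term in (10) changes $\gamma$ into $\gamma'=N(0,(1+d^{-1/2})^{-1}I)$, and $\log\int(d\gamma'/d\gamma)^2d\gamma\le1/2$. Let
$$\mathcal K=\{|a|\le2,\ S_1(a)=\dots=S_L(a)=0\}.$$
Then $\mathbf E\gamma'(\mathcal K)=(1-o(1))e^{-Lh}$. Two independent $\gamma'$-points satisfy $|a-a'|\ge1$ except with probability $e^{-\Omega(d)}$. By (9), $\mathbf E\gamma'(\mathcal K)^2\le(1+o(1))e^{-2Lh}$. Hence $\gamma'(\mathcal K)\ge e^{-Lh}/2$ with probability $1-o(1)$.

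On this event $d\pi_f/d\gamma'\le2e^{Lh}$, so
$$\mathrm{KL}(\pi_f\|\gamma)\le\log\int(d\pi_f/d\gamma)^2d\gamma\le2Lh+3\le d^{1/q}.$$
If $|a|>3$ or some $S_k>h/200$, the second term of (10) is $\Omega(d^{10/p}h)$. This is much larger than $Lh$, which proves the last claim. ∎

### C.4 The oracle

For each $k$, let $\nu^{(k)}$ be an independent copy of $\nu_{j(k)}$, where $j(k)=\max\{0,k-q-5\}$. Let $\zeta^{(k)}$ be an independent white noise. On $\Gamma$, define successively
$$Y_k(a)=\begin{cases}S_k(a)+\rho^{-3}\nu^{(k)}(a),&\text{if }Y_l(a)\le h/100\text{ for all }l<k,\\ S_k(a)+d^2\zeta^{(k)}(a),&\text{otherwise.}\end{cases}$$
In the first case we call $a$ *open at level $k$*, and in the second *closed*. We use the same terms for $k=L+1$.

Define $F$ by (10), with $f_0(a)$ replaced by $\max_kw_k\Phi(Y_k)$ at the nearest grid point. In this definition, every white noise is truncated to $[-\log d,\log d]$.

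**Lemma C.4.** *On the event of Lemma C.3, $\sup|F-f|\le1/\rho\le d^{-1/(5q^2)}$.*

*Proof.* Rounding to the grid has an exponentially small effect. The function $\Phi$ is $1$-Lipschitz and $|\nu^{(k)}|=O(\log d)$. So each open level changes by $O(\rho^{-2}\log d)$.

Suppose level $k$ is closed. Some open level $l<k$ has $Y_l>h/100$, and it contributes $\Omega(d^{10/p}w_kh)$ to both maxima. If $S_k\le d^8$, level $k$ contributes at most $d^{9/p}w_kh$ to either maximum and is irrelevant. If $S_k>d^8$, the slope of $\Phi$ between $S_k$ and $Y_k$ is at most $d^{-7/2}$. The change at level $k$ is then at most $\rho d^{-3/2}\log d$. ∎

For the analysis of a run we remove the truncation of the white noises. With overwhelming probability this changes no answer.

### C.5 The cost of one level

Allow the algorithm to see all of $Y_1,\dots,Y_L$ at each query. Let $O_k$ be the set of queries open at level $k$, and put
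$$M_0=N,\qquad M_k=\mathbf E\,\mathrm{pack}(O_{k+1},R_k)\quad(1\le k\le L).$$

**Lemma C.5.** *For $1\le k\le L$,*
$$M_k\le\rho^{19}\max_l\rho^{-2(k-l)}(M_l+1),$$
*where $l=0$ or $1\le l\le k-q$.*

*Proof.* Treat all other levels, and the algorithm's coins, as auxiliary randomness. The information quantities below are conditional on it. It determines which points are open at level $k$.

Write $\Pi=\Pi_k$ and $j=j(k)$, and let $\mathcal T$ be the transcript of values of $Y_k$. Let $\Pi'$ be an independent copy of $\Pi$, with statistic $S'$, and let $\Pi''=\Pi\cup\Pi'$. We bound $\mathrm I(\Pi;\mathcal T\mid\Pi'')$ from both sides.

*Properties of the ghost sample.* The queries are independent of $\Pi'$. With overwhelming probability:

- (a) At every query, $S'\le d$ and at least $h/4$ facets of $\Pi'$ exceed $1$.
- (b) No facet of $\Pi'$ is positive at two queries more than $R_k$ apart.
- (c) $S'$ is $\ell$-Lipschitz on the queries, for a deterministic $\ell\lesssim\sqrt h/R_k$.

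Parts (a) and (b) follow from Poisson tails and (9). For (c), fix two queries $a,a'$. With overwhelming probability, at most $3h$ facets are positive at either point, and each is at most $\log^2d$ there. Each also satisfies $|c(a)_+^p-c(a')_+^p|\lesssim b_k|a-a'|$, by a Gaussian tail bound if $b_k|a-a'|\le1$ and trivially otherwise. By symmetry in $a$ and $a'$, these differences have independent fair signs given their magnitudes. Hoeffding's inequality and a union bound give (c).

*Lower bound on the information.* Given a set of queries, call a facet of $\Pi''$ *private* to a member if it exceeds $1$ there and at no other member. Let $X$ be the largest size of a set in which every member has at least $h/4$ private facets, at most $h/50$ of which belong to $\Pi$.

With overwhelming probability, $S_k\le h/50$ on $O_{k+1}$. Then (a) and (b) give $X\ge\mathrm{pack}(O_{k+1},R_k)$.

Given $\Pi''$, membership in $\Pi$ is decided by independent fair coins. If these coins were also independent of $\mathcal T$, Hoeffding's inequality would give $\Pr(X\ge x)\le N^xe^{-hx/12}$. By (2),
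$$hM_k\lesssim\mathrm I(\Pi;\mathcal T\mid\Pi'')+1.\tag{11}$$

*Upper bound on the information.* Suppose first that $j\ge1$, so $j+1=k-q-4$. Build a greedy $R_{j+1}$-net of the open queries as they arrive. At each net point, record $\min(S',d)$ rounded to a multiple of $1/d$.

At an open query $a$, define $\hat S(a)$ by projecting the record of its net point onto the interval
$$\bigcap_{a'\text{ earlier and open}}\big[\hat S(a')-\ell|a-a'|,\ \hat S(a')+\ell|a-a'|\big].$$
Inductively, this interval is nonempty, and $\hat S$ is $\ell$-Lipschitz with values in $[0,d]$.

Put $\Delta=\ell R_{j+1}+1/d$. On (a) and (c), we have $|\hat S-S'|\le\Delta$ by induction. Indeed, the record is within $\Delta$ of $S'(a)$, the lower endpoint is at most $S'(a)+\Delta$, and the upper endpoint is at least $S'(a)-\Delta$. Since $\ell R_{j+1}\lesssim\rho^{-4}$, the function $g=\rho^3(S'-\hat S)$ is $(1,j)$-regular with overwhelming probability.

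Now consider a simulator that knows $\Pi''$, and hence $S_k+S'$, but not $\Pi$. It guesses each record uniformly among the $d^2+1$ possibilities. It answers open queries with $S_k+S'-\hat S+\rho^{-3}\nu^{(k)}$ and closed queries with $S_k+S'+d^2\zeta^{(k)}$.

The mutual information is at most the expected divergence of the true transcript from this simulator. We bound the simulator's density below by keeping only the correct guesses. This gives
$$\mathrm I(\Pi;\mathcal T\mid\Pi'')\le\mathbf E|\text{net}|\,\log(d^2+1)+\mathbf E\sum_{\text{closed }a}\frac{S'(a)^2}{2d^4}+\mathrm{KL}(P_0\|P_g),$$
where $P_0$ and $P_g$ refer to the open queries, as in Lemma C.2. The middle term is $o(1)$.

For $l<k$ we have $O_k\subset O_{l+1}$, so $\mathbf E\,\mathrm{pack}(O_k,R_l)\le M_l$. Lemma C.2 and (11) yield
$$hM_k\lesssim1+M_{j+1}+N\rho^{-2j}+\sum_{l=0}^{j-1}\rho^{8-2(j-l)}(M_l+1).$$
Divide by $h=\rho^{2q}$ and use $j=k-q-5$. Each term is then at most $\rho^{18-2(k-l)}(M_l+1)$ for an allowed $l$.

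If $j=0$, record every open query and let $\hat S$ be its record. The same argument gives $hM_k\lesssim N$. Since $k\le q+5$, we get $M_k\lesssim\rho^{10-2k}N$. In both cases, one more factor $\rho$ absorbs the logarithms. ∎

**Proof of Theorem 3.1.** Put $\sigma_q=2-20/q$ and $N=\lfloor\rho^{\sigma_qL-21}\rfloor$. We claim that
$$M_k\le\rho^{\sigma_q(L-k)-1}\qquad(1\le k\le L).$$
The term $l=0$ in Lemma C.5 is at most $2\rho^{\sigma_qL-2k-2}$, which suffices. For $1\le l\le k-q$, induction gives $M_l+1\le2\rho^{\sigma_q(L-l)-1}$. The corresponding term is at most the claimed bound times $2\rho^{19-20(k-l)/q}\le2/\rho$. This proves the claim, and so
$$\Pr(O_{L+1}\ne\emptyset)\le M_L\le1/\rho.\tag{12}$$

Now $\rho^{\sigma_qL-21}=\sqrt d\,\rho^{-22q-25}$, so $N/d^{1/2-6/q}\to\infty$. Suppose an algorithm as in the theorem had expected cost at most $d^{1/2-6/q}$ on every admissible pair. Run it on the random pair $(f,F)$, stop it after $N-1$ queries, and query its output.

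By Lemmas C.3 and C.4, the pair is admissible with probability $1-o(1)$. By Markov's inequality, the stopping matters with probability $o(1)$. With probability at least $0.1-o(1)$, the output therefore lies in the set of Lemma C.3. Its grid point then has $Y_k\le h/100$ for all $k$, so $O_{L+1}\ne\emptyset$. This contradicts (12). ∎

## D Proofs for Section 4

**Proof of Theorem 4.1.** Convexity and the growth condition bound the local Lipschitz constant of $f$ by $C\Lambda(1+|x|)$. So there is a known countable partition of $\mathbb R^d$ into cells on which $f$ oscillates by at most $\epsilon/8$.

When a cell is first queried, estimate $f$ at a fixed representative by a median of means, and store the result. With $O((1+\sigma^2/\epsilon^2)\log(1/\delta'))$ calls, the error exceeds $\epsilon/8$ with probability at most $\delta'$.

For the analysis, draw all estimates in advance and clip their errors to $\epsilon/8$. This defines a function $F$ that satisfies Assumption 1.2 with $\alpha=\epsilon/4$ and is independent of the sampler's randomness. Apply Theorem 2.1 with accuracy $\epsilon/4$.

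The abort rule gives a deterministic bound $N_{\max}=\mathrm{poly}(d\Lambda H/\epsilon)$ on the number of evaluations. Take $\delta'=\epsilon/(4N_{\max}^2)$. The actual and clipped runs then differ with probability at most $\epsilon/(4N_{\max})$. Both the accuracy bound and the cost bound follow. ∎

## E Proofs for Section 5

**Proof of Theorem 5.2.** The assumptions also hold for $\beta f$ with $\beta\le1$, so it suffices to bound $d-\mathbf E_{\pi_f}|X|^2$. Taking limits of gradients shows that $f$ has an $s$-sparse subgradient at every point.

*Reduction to level sets.* Let $X\sim\pi_f$ and $U=f(X)+E$, where $E$ is an independent standard exponential variable. Given $U=u$, the law of $X$ is $\gamma$ conditioned on $K_u=\{f\le u\}$, and $f(X)<u$ almost surely.

The union of the level sets with $\gamma(K_u)\le e^{-k}$ has $\gamma$-measure at most $e^{-k}$. By Lemma B.1 at $(s,\theta)=(1,2)$ and Cauchy–Schwarz, its $\pi_f$-measure is at most $e^{H-k/2}$. Hence
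$$\mathbf E\log(1/\gamma(K_U))\le2H+2.\tag{13}$$

*Revealing coordinates in random order.* Fix $u$. Given the other coordinates, $X_i$ is a standard Gaussian restricted to an interval. Let $q_i^+$ and $q_i^-$ be the Gaussian masses above and below that interval, and put $q_i=q_i^++q_i^-$.

Suppose the upper endpoint is finite, and let $x'$ be the corresponding point of $\mathbb R^d$. Choose an $s$-sparse subgradient $v$ at $x'$. Since $f(X)<u=f(x')$, we have $v_i>0$. Also $K_u\subset\{y:\langle v,y-x'\rangle\le0\}$.

Reveal the coordinates in an independent, uniformly random order. With probability at least $1/s$, the index $i$ comes last in the support of $v$. The earlier coordinates then force $X_i\le x_i'$. So the conditional law of $X_i$ has relative entropy at least $-\log(1-q_i^+)\ge q_i^+$ with respect to $N(0,1)$.

The chain rule, applied to upper and lower endpoints separately, gives
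$$\sum_i\mathbf E[q_i\mid U=u]\le2s\log(1/\gamma(K_u)).\tag{14}$$

*Second moments.* Let $\xi\sim N(0,1)$, and let $A$ be an event of probability $q$. Splitting at $\xi^2=2\log d$ gives $\mathbf E\xi^2\mathbf 1_A\le2q\log d+2/d$. For $q_i\le1/2$, this implies
$$1-\mathbf E[X_i^2\mid X_{-i},U]\le4q_i\log(ed)+4/d.$$
The same bound is trivial for $q_i>1/2$. Summing over $i$ and using (13) and (14), we obtain
$$d-\mathbf E|X|^2\le16s(H+1)\log(ed)+4.\qquad∎$$
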